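\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cut}{\textsf{Cut}}
\newcommand{\Settle}{\textsf{Settle}}
\newcommand{\RFTL}{\textsf{Two-Cut-RFTL}}
\newcommand{\FTPL}{\textsf{Two-Cut-FTPL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Online Continuous Submodular Maximization with\\ Optimal $\sqrt{\min\{n,T\}}$ Regret from Two Gradients per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the minimax $(1-1/e)$-regret for monotone DR-submodular rewards with gradients bounded by $G$, over a convex set of diameter $D$ in $\R^n$. Chen, Hassani and Karbasi proved an $O(\sqrt T)$ bound for horizon $T$. We first give a deterministic polynomial-time algorithm with regret $O(DG\sqrt{\min\{n,T\}})$. It evaluates two gradients per round, needs no smoothness bound, and loses nothing in the approximation ratio. The rate is optimal up to an absolute constant. We then give a randomized algorithm that competes with moving comparators on every time interval. Its regret is $O(G\log(3nT))$ times the sum of the $\ell_1$-diameter and the $\ell_1$-length of the comparator path, which is optimal up to the logarithm. Both results extend to $\gamma$-weakly DR-submodular rewards at the ratio $1-e^{-\gamma}$. They rest on a second linear upper bound on the reward, obtained by bending the path from the origin to the action.
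\end{abstract}

\section{Introduction}

Many allocation problems must be solved repeatedly, before the data that determine their value have arrived. Online optimization models this as a game of $T$ rounds in which a learner picks a point and only then sees the reward function. For concave rewards, gradient ascent trails the best fixed point by $O(\sqrt T)$ \citep{zinkevich}, and this order is optimal.

Rewards in coverage, influence and budget allocation often have diminishing returns without being concave. Such monotone \emph{DR-submodular} functions can be maximized efficiently within a factor $1-1/e$ \citep{bian}, so the learner is compared with that fraction of the optimum. \citet{chk} showed that their \textsf{Meta-Frank-Wolfe} algorithm has $(1-1/e)$-regret $O(\sqrt T)$ on smooth rewards, using $\sqrt T$ gradients per round. One gradient per round is now known to suffice \citep{boost,linearizable,origin}. The published guarantees that we know of for this class, at this ratio, all remain of order $\sqrt T$ or worse.

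These guarantees come from reductions to online linear optimization, where $\sqrt T$ cannot be avoided. That lower bound, however, concerns the ratio $1$. In this work, we show that a second, suitably placed gradient recovers curvature that the linear reduction discards, and that this curvature yields the exact minimax rate.

\paragraph{Our contributions}
For monotone DR-submodular rewards and a general compact convex set in $\R^n_+$, we obtain the following results.
\begin{itemize}
\item The deterministic algorithm \RFTL{} has $(1-1/e)$-regret $O(DG\sqrt{\min\{n,T\}})$, with no logarithmic factors. The bound thus stops growing after order $n$ rounds.
\item The randomized algorithm \FTPL{} has $(1-1/e)$-regret $O(G(D_1+V_1)\log(3nT))$ on every interval and against every comparator sequence. Here $D_1$ is the $\ell_1$-diameter and $V_1$ is the $\ell_1$-length of the sequence, which need not be known.
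\item The first bound is optimal up to a constant and the second up to its logarithm, even among algorithms with unlimited computation.
\item For $\gamma$-weakly DR-submodular rewards, the bounds hold in expectation at the ratio $1-e^{-\gamma}$, with extra factors $\gamma^{-2}$ and $\gamma^{-1}$, respectively.
\end{itemize}
The new ingredient is the pair of linear bounds in Section~\ref{sec:cuts}. To exploit it, \RFTL{} adapts the revocable metric updates of \citet{gupta}, and \FTPL{} adapts the work-function method of \citet{sellke} and the stability argument of \citet{dplens}. We prove the versions that we need.

\section{Preliminaries}

\subsection{Notation}
Inequalities between vectors are entrywise, as are $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $x^-=(-x)^+$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. The domain $\XX\subseteq\R^n_+$ is a box with lowest corner $0$. The feasible set $\PP\subseteq\XX$ is compact and convex, with Euclidean diameter $D>0$, $\ell_1$-diameter $D_1$, and radius $R=\max_{x\in\PP}\|x\|$. Let $\PP^\downarrow=\{z:0\le z\le x\text{ for some }x\in\PP\}$.

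\subsection{Submodularity}
A continuously differentiable $f:\XX\to\R$ is \emph{monotone} if $\nabla f\ge0$. For $\gamma\in(0,1]$, it is \emph{$\gamma$-weakly DR-submodular} if $x\le y$ implies $\nabla f(x)\ge\gamma\nabla f(y)$ \citep{hassani}. The case $\gamma=1$ is called \emph{DR-submodular}. Throughout, we put
\[
\alpha=1-e^{-\gamma},\qquad \theta=\tanh(\gamma/4).
\]
We have $\alpha\le\gamma$ and, by concavity of $\tanh$ on $\R_+$, $\theta\ge0.2449\,\gamma$.

\subsection{Online Continuous Submodular Maximization}
In round $t$ the learner plays $x_t\in\PP$. It may then query exact values and gradients of a monotone $\gamma$-weakly DR-submodular function $f_t$. The function may depend on the history up to and including $x_t$, but not on later coin tosses. The learner knows $\PP$, $T$, $\gamma$, and a number $G>0$ with $\|\nabla f_t\|\le G$ on $\PP^\downarrow$.\footnote{For $\gamma=1$ this just says $\|\nabla f_t(0)\|\le G$. \citet{chk} define $G$ by a supremum over $\PP$, which is the same when $0\in\PP$. Their proof applies the bound to the gradient at the origin in every case.} Define
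\[
\Gamma_f(x,y)=\alpha f(y)+(1-\alpha)f(0)-f(x),\qquad
\mathcal R_T=\max_{y\in\PP}\sum_{t=1}^T\Gamma_{f_t}(x_t,y).
\]
For nonnegative rewards, $\mathcal R_T$ is at least the usual \emph{$\alpha$-regret}, $\alpha\max_y\sum_tf_t(y)-\sum_tf_t(x_t)$. In this notation, Theorem~1 of \citet{chk} gives $\mathcal R_T\le(2DG+\beta R^2/2)\sqrt T$ for $\gamma=1$ and $\beta$-smooth rewards. We use the tolerance $\delta=DG/T$.

\section{Algorithms and Main Results}

We first describe the subroutine through which both algorithms access the rewards.

\subsection{Two Cuts from Two Gradients}\label{sec:cuts}

Fix a reward $f$ and an action $x\in\PP$. A \emph{cut} is an affine function $C$ on $\R^n$ such that $C(y)\ge\Gamma_f(x,y)$ for all $y\in\XX$. Each $z\in\XX$ gives the cut
\begin{equation}\label{eq:cut}
C_z(y)=\alpha f(z)+(1-\alpha)f(0)-f(x)+\frac\alpha\gamma\ip{\nabla f(z)}{y},
\end{equation}
because $f(y)\le f(y\vee z)\le f(z)+\gamma^{-1}\ip{\nabla f(z)}{(y-z)^+}\le f(z)+\gamma^{-1}\ip{\nabla f(z)}y$.

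The linearization of \citet{boost} amounts to averaging $C_{sx}$ under the density
\[
p(s)=\gamma e^{\gamma(s-1)}/\alpha,\qquad s\in(0,1].
\]
We instead travel from $0$ to $x$ with velocity $x-u$ for half of the time and $x+u$ for the other half. The second half has more mass under $p$, by exactly $\theta$, and this imbalance produces the gain.

The velocities $x\pm u$ may have negative entries. We therefore clip $u$, and compensate by raising the slope of the cut, which is allowed because comparators are nonnegative. Precisely, given $u\in\R^n$ and $c\in\R$, let $\varepsilon(s)=-1$ for $s\le1/2$ and $\varepsilon(s)=1$ otherwise, and set
\[
\tilde u_i=\max\{-x_i,\min\{u_i,x_i\}\},\qquad
z(s)=sx-\min\{s,1-s\}\tilde u,\qquad v(s)=x+\varepsilon(s)\tilde u.
\]
For $\varepsilon=\pm1$, let $\rho_\varepsilon=\|(x+\varepsilon u)^-\|$ and $\nu_\varepsilon=(x+\varepsilon u)^-/\rho_\varepsilon$, with $\nu_\varepsilon=0$ if $\rho_\varepsilon=0$. Finally, define
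\begin{align*}
B^s(y)&=C_{z(s)}(y)+2G\ip{\nu_{\varepsilon(s)}}y,\\
q(s)&=C_{z(s)}(v(s))+G\bigl(\rho_{-\varepsilon(s)}-2\rho_{\varepsilon(s)}\bigr)-(\varepsilon(s)-\theta)c .
\end{align*}
Algorithm~\ref{alg:cut} selects one of the cuts $B^s$. The integrals it uses can be computed from function values alone, by identity~\eqref{eq:integral} below.

\begin{algorithm}[htb]
\caption{$\Cut(f,x,u,c)$}\label{alg:cut}
\begin{algorithmic}[1]
\State \emph{Sampling version:} draw $s$ from the density $p$.
\State \emph{Bisection version} ($\gamma=1$): start from $(0,1]$ and halve the interval $\lceil\log_2(4RT/D)\rceil$ times, always keeping a half on which $\int pq\le0$. Let $s$ be the final right endpoint.
\State \Return the function $B^s$ and the sign $\varepsilon(s)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:cut}
\textbf{\emph{(Proof in Appendix~\ref{app:cut})}}
The procedure $\Cut(f,x,u,c)$ returns a cut $B$ and a sign $\varepsilon$ with $\nabla B\ge0$ and $\|\nabla B\|\le3G$. If $u=0$, then $\|\nabla B\|\le G$. The \emph{error}
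\[
B(x+\varepsilon u)-(\varepsilon-\theta)c
\]
has expectation at most $0$ in the sampling version, and is at most $\delta$ in the bisection version. Both versions evaluate one gradient. They evaluate $3$ and $O(\log(4RT/D))$ values, respectively. Every query point $z$ satisfies $0\le z\le x$.
\end{lem}

Each round makes two calls. The first, $\Cut(f_t,x_t,0,0)$, gives a cut $A_t$ with slope $g_t$, and its sign is ignored. The algorithm then picks a direction $u_t$ and obtains $(B_t,\varepsilon_t)$ from $\Cut(f_t,x_t,u_t,\ip{g_t}{u_t})$. If $a_t$ and $b_t$ denote the two errors, then
\begin{equation}\label{eq:pair}
A_t(x_t)=a_t,\qquad (A_t-B_t)(x_t+\varepsilon_tu_t)=\theta\ip{g_t}{u_t}+a_t-b_t .
\end{equation}
Up to these errors, $B_t$ undercuts $A_t$ by $\theta\ip{g_t}{u_t}$ at one of the points $x_t\pm u_t$. So the upper bound $\min\{A_t,B_t\}$ is either low at $x_t$ or has a kink nearby. Either outcome will pay for the learner's movement.

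\subsection{Optimal $(1-1/e)$ Guarantee via \RFTL}

Our first algorithm follows the regularized leader on the functions $\min\{A_t,B_t\}=A_t+E_t-|E_t|$, where $E_t=(B_t-A_t)/2$. It rounds off each kink with the convex, continuously differentiable Huber function
\[
h_\sigma(r)=\begin{cases}r^2/(4\sigma),&|r|\le2\sigma,\\ |r|-\sigma,&|r|\ge2\sigma,\end{cases}
\qquad\text{which satisfies }0\le h_\sigma(r)\le|r|.
\]
The state consists of a concave function $F$ and a set $S$ of \emph{active} rounds. For each $j\in S$, the function $F$ contains the term $-h_{\sigma_j}(E_j(\cdot))$. The subroutine \Settle{} has two steps.
\begin{enumerate}
\item Find $x\in\PP$ that is \emph{$\delta$-stationary}, meaning that $\ip{\nabla F(x)}{y-x}\le\delta$ for all $y\in\PP$.
\item \emph{Revoke} every $j\in S$ with $|E_j(x)|\ge2\sigma_j$: remove $j$ from $S$, and replace its Huber term by the affine function $-\sign(E_j(x))E_j(\cdot)$. Return $x$.
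\end{enumerate}
The idea of revoking curvature once the iterate leaves a slab is due to \citet{gupta}. The parameters of Algorithm~\ref{alg:rftl} are
\[
K=\frac4\theta,\qquad \kappa=1+\frac{(K+1)^2}4,\qquad N=\min\{T,(2\kappa+1)n\},\qquad \mu=\frac GD\sqrt{5\kappa N}.
\]

\begin{algorithm}[htb]
\caption{\RFTL}\label{alg:rftl}
\begin{algorithmic}[1]
\State Pick $x_1\in\PP$; \ $F\gets-\frac\mu2\|\cdot-x_1\|^2$; \ $S\gets\emptyset$
\For{$t\gets1,\dots,T$}
\State Play $x_t$
\State $A_t\gets\Cut(f_t,x_t,0,0)$; \ $g_t\gets\nabla A_t$
\State $F\gets F+A_t$; \ $x_t'\gets\Settle$; \ $d_t\gets x_t'-x_t$; \ $u_t\gets Kd_t$
\State $(B_t,\varepsilon_t)\gets\Cut(f_t,x_t,u_t,\ip{g_t}{u_t})$; \ $E_t\gets(B_t-A_t)/2$; \ $w_t\gets\nabla E_t$
\State $F\gets F+E_t$; \ $x_t''\gets\Settle$; \ $d_t'\gets x_t''-x_t'$
\State $\sigma_t\gets-\ip{g_t}{d_t}+(1-\varepsilon_tK)\ip{w_t}{d_t}+\ip{w_t}{d_t'}-4\delta$
\State \textbf{if} $\sigma_t\ge\delta$ \textbf{then} $F\gets F-h_{\sigma_t}(E_t(\cdot))$ and $S\gets S\cup\{t\}$
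\State $x_{t+1}\gets\Settle$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:static}
\textbf{\emph{(Proof in Appendix~\ref{app:static})}}
If every $f_t$ is monotone and DR-submodular, then Algorithm~\ref{alg:rftl} with bisection is deterministic and satisfies, for every $y\in\PP$,
\[
(1-1/e)\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(x_t)\le-e^{-1}\sum_{t=1}^Tf_t(0)+255\,DG\sqrt{\min\{n,T\}} .
\]
For any $\gamma\in(0,1]$, the version with sampling satisfies $\EE\,\mathcal R_T\le255\gamma^{-2}DG\sqrt{\min\{n,T\}}$. Each round uses two calls to \Cut, $O(T^3/\gamma)$ linear optimizations over $\PP$, and polynomially many further operations.
\end{thm}

The left-hand side and the term in $f_t(0)$ are those of \citet{chk}. The smoothness term is gone, and $T$ has been replaced by $\min\{n,T\}$.

The Euclidean bound also covers other norms. Suppose only that $\ip{\nabla f_t(z)}y\le M$ for $z\in\PP^\downarrow$ and $y\in\PP$. Discard the coordinates that vanish on $\PP$, and consider the symmetric convex body $\mathcal K=\{y:(|y_i|)_i\in\PP^\downarrow\}$. Its John ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq\mathcal K\subseteq\sqrt n\,\mathcal E$ and, being unique, is axis-aligned. Rescaling the coordinates so that $\mathcal E$ is the unit ball preserves the function class, and allows $G=M$ and $D\le2\sqrt n$. Theorem~\ref{thm:static} then gives regret $O(nM/\gamma^2)$, again without logarithms.

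\subsection{Dynamic $(1-1/e)$ Guarantee via \FTPL}

When the rewards drift, a fixed comparator is a weak benchmark. Our second algorithm maintains a concave \emph{work function} $W_t(y)$, the best total of the upper bounds along a path ending at $y$, less a charge for movement. It plays the average of Gaussian-perturbed maximizers of $W_t$. Let
\[
L=\ln(3nT),\qquad\eta=\theta/12,\qquad\tau=9G\sqrt L/\eta,\qquad
\Lambda=\tau\sqrt{2L}\le624\,G\ln(3nT)/\gamma .
\]
Below, $\xi\sim\mathcal N(0,\tau^2I)$, and $Y_t(\xi)$ is a maximizer of $W_t(y)+\ip\xi y$ over $\PP$. It is unique for almost every $\xi$. Unrolling the recursion for $W_t$ shows that $Y_t(\xi)$ is found by maximizing an explicit concave piecewise linear function over $\PP^t$. We assume that these programs are solved exactly. They are linear programs when $\PP$ is a polytope.

\begin{algorithm}[htb]
\caption{\FTPL}\label{alg:ftpl}
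\begin{algorithmic}[1]
\State $W_1\gets0$
\For{$t\gets1,\dots,T$}
\State Play $x_t$, the average of $Y_t(\xi)$ over $T^2$ independent draws of $\xi$
\State $A_t\gets\Cut(f_t,x_t,0,0)$; \ $g_t\gets\nabla A_t$
\State $u_t\gets$ the average of $(Y_t(\xi)-x_t)\mathbf 1\{\ip{g_t}{Y_t(\xi)-x_t}>0\}$ over $T^2$ fresh draws
\State $(B_t,\varepsilon_t)\gets\Cut(f_t,x_t,u_t,\ip{g_t}{u_t})$; \ $\ell_t\gets\min\{A_t,B_t\}$
\State $W_{t+1}(y)\gets\max_{y'\in\PP}\{W_t(y')+\ell_t(y')-\Lambda\|y-y'\|_1\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:dynamic}
\textbf{\emph{(Proof in Appendix~\ref{app:dynamic})}}
Let every $f_t$ be monotone and $\gamma$-weakly DR-submodular. For all $1\le t_0\le t_1\le T$, Algorithm~\ref{alg:ftpl} with the sampling version of \Cut{} satisfies
\[
\EE\max_{y_{t_0},\dots,y_{t_1}\in\PP}\left\{\sum_{t=t_0}^{t_1}\Gamma_{f_t}(x_t,y_t)-\Lambda\sum_{t=t_0}^{t_1-1}\|y_{t+1}-y_t\|_1\right\}\le3\Lambda D_1 .
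\]
\end{thm}

Since $\|\cdot\|_1\le\sqrt n\|\cdot\|$, the $(1-1/e)$-regret against paths of Euclidean length at most $V$ is $O(G\sqrt n\,(D+V)\log(3nT))$. The linear reduction \citep{linearizable}, combined with the algorithm of \citet{ader}, gives $O(G\sqrt{TD(D+V)})$.

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
\textbf{\emph{(Proof in Appendix~\ref{app:lower})}}
Let $D,G>0$, and let $k,m$ be positive integers with $k\le\alpha n/3$ and $mk\le T$. There is a down-closed polytope $\PP\subseteq\R^n_+$ of diameter $D$ with the following property. For every randomized learner, there are fixed monotone linear rewards with $\|\nabla f_t\|\le G$, and comparators $y_t\in\PP$ that change at most $m-1$ times, such that
\[
\EE\sum_{t=1}^T\bigl(\alpha f_t(y_t)-f_t(x_t)\bigr)\ge\alpha mDG\sqrt{k/8}=\alpha mD_1G/4 .
\]
\end{thm}

Take $\gamma=1$, $n\ge5$ and $k=\min\{\lfloor\alpha n/3\rfloor,\lfloor T/m\rfloor\}$. With $m=1$, Theorems~\ref{thm:static} and~\ref{thm:lower} show that the minimax $(1-1/e)$-regret, in the worst case over sets of diameter $D$, is
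\[
\Theta\bigl(DG\sqrt{\min\{n,T\}}\bigr).
\]
For general $m$, the comparators satisfy $D_1+V_1\le mD_1$, so Theorem~\ref{thm:dynamic} is tight up to its logarithm. Finally, let $0\le V\le DT$ and $m=\min\{T,1+\lfloor V/D\rfloor\}$. We find that the minimax regret against paths of Euclidean length $V$ is $G\min\{\sqrt n\,(D+V),\sqrt{TD(D+V)}\}$, within a factor $O(\log(3nT))$.

\section{Problem Instances}

We report no experiments and have not optimized the constants. We record two direct consequences of the theorems.

\subsection{Multilinear Extension}
Let $f_t$ be the multilinear extension of a weighted coverage function, whose values and gradients have closed forms. Let $\PP$ be the polytope of a matroid of rank $k$. Then $D\le\sqrt{2k}$ and $D_1\le2k$, and $G$ is the largest Euclidean norm of a vector of singleton values. The linear reduction gives regret $O(G\sqrt{kT})$. Theorem~\ref{thm:static} gives $O(G\sqrt{kn})$. Theorem~\ref{thm:dynamic} gives $O(mGk\log(3nT))$ against comparators that change at most $m-1$ times.

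\subsection{Stochastic Objectives}
Let $f$ be the mean of a distribution over nonnegative monotone DR-submodular functions with gradients bounded by $G$. Run \RFTL{} on $T$ independent samples, and output a uniformly random iterate $\hat x$. Since $x_t$ is independent of the $t$-th sample,
\[
\EE f(\hat x)\ge(1-1/e)\max_{\PP}f-255\,DG\sqrt n/T .
\]
Additive error $\epsilon$ is therefore reached with $O(DG\sqrt n/\epsilon)$ sampled functions, where a $\sqrt T$ regret bound gives $O(D^2G^2/\epsilon^2)$.

\section{Related Work}

\paragraph{Submodular functions.}
Linear upper bounds of the form~\eqref{eq:cut} go back to \citet{nwf}, and underlie the continuous greedy method \citep{ccpv,bian}. The exponential weighting along a ray is due to \citet{boost}, and is the continuous counterpart of the non-oblivious local search of \citet{fw}. \citet{origin} show that exceeding $1-e^{-\gamma}$ by a constant takes exponentially many queries. They also obtain better ratios under bounded curvature, a case that we do not treat.

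\paragraph{Online optimization.}
Building on \citet{cai}, \citet{gupta} obtained $O(\sqrt n)$ regret in polynomial time for online inverse linear optimization. Two ideas in Appendix~\ref{app:static} are theirs: a revoked update refunds its cost, and the surviving updates are charged to the trace of an inverse matrix. \citet{sakaue} carried this method to follow-the-regularized-leader and to small-loss bounds for convex losses. In the inverse problem, curvature is available because the instantaneous linear regret has a known sign. Ours has no fixed sign and the rewards are not concave, so the curvature has to come from Lemma~\ref{lem:cut}. Perturbed leaders are classical \citep{kv}, and \citet{dplens} derived first-order regret bounds from their multiplicative stability. Our averaged maximizer of a work function is a Gaussian variant of the functional Steiner point of \citet{sellke}.

\paragraph{Online submodular optimization.}
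\citet{sg} studied set functions, and \citet{chk} the continuous problem considered here. The closest later results are the $O(\sqrt T)$ bounds of \citet{boost} and \citet{linearizable,origin}. The last two also treat interval and dynamic regret. \citet{hls} use first-order regret bounds to trade a loss of $\epsilon$ in the ratio for smaller regret, whereas we keep the ratio exact. \citet{srf} obtain logarithmic regret under the further assumption of strong DR-submodularity.

\section{Conclusion}
We showed that two gradients per round suffice for the minimax $(1-1/e)$-regret $\Theta(DG\sqrt{\min\{n,T\}})$, and for dynamic regret within one logarithm of optimal. Our algorithms need exact values and gradients of each reward, and they compute more per round than gradient ascent does. We leave open whether one gradient is enough, and whether the logarithm in Theorem~\ref{thm:dynamic} is necessary.

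\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

\begin{proof}
The path $z$ is continuous, with $z(0)=0$ and $z(1)=x$. For $s\ne1/2$ its derivative is $v(s)$, and $0\le v(s)\le2x$. Hence $z$ is nondecreasing and stays between $0$ and $x$. Since $\alpha\le\gamma$, the slope of $C_{z(s)}$ is nonnegative and has norm at most $G$. The vector $\nu_\varepsilon$ is nonnegative, has norm at most $1$, and vanishes if $u=0$. Therefore $B^s\ge C_{z(s)}$ on $\XX$, and $B^s$ is a cut with the stated slope bounds.

We next show that the error of $B^s$ is at most $q(s)$. Write $\varepsilon=\varepsilon(s)$. By the definition of $\tilde u$, we have $(\varepsilon(u-\tilde u))^+=(x-\varepsilon u)^-$. Consequently,
\[
C_{z(s)}(x+\varepsilon u)=C_{z(s)}(v(s))+\ip{\nabla C_{z(s)}}{\varepsilon(u-\tilde u)}\le C_{z(s)}(v(s))+G\rho_{-\varepsilon}.
\]
Together with $\ip{\nu_\varepsilon}{x+\varepsilon u}=-\rho_\varepsilon$, this gives $B^s(x+\varepsilon u)-(\varepsilon-\theta)c\le q(s)$.

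For $0\le s_0\le s_1\le1$, the product rule gives
\begin{equation}\label{eq:integral}
\int_{s_0}^{s_1}p(s)\,C_{z(s)}(v(s))\,ds
=\Bigl[e^{\gamma(s-1)}f(z(s))\Bigr]_{s_0}^{s_1}+\bigl(e^{-\gamma}f(0)-f(x)\bigr)\int_{s_0}^{s_1}p(s)\,ds .
\end{equation}
Over $[0,1]$ this is zero. Let $p_-$ and $p_+$ be the masses of $(0,1/2]$ and $(1/2,1]$ under $p$. Then $p_+/p_-=e^{\gamma/2}\in[1,2]$ and $p_+-p_-=\theta$. The term of $q$ containing $c$ therefore integrates to zero, and
\[
\int_0^1p(s)q(s)\,ds=G\bigl[(p_+-2p_-)\rho_{-1}+(p_--2p_+)\rho_{1}\bigr]\le0 .
\]
This proves the claim for sampling, which needs only $f(0)$, $f(x)$, $f(z(s))$ and $\nabla f(z(s))$.

It also shows that bisection can always keep a half with nonpositive integral. By~\eqref{eq:integral}, each halving needs one new value of $f$. The final interval $(s_0,s_1]$ has length at most $D/(4RT)$. Since $D\le2R$, at least one halving occurs, so $\varepsilon(\cdot)$ and $v(\cdot)$ are constant on this interval. It contains a point $s$ with $q(s)\le0$. For $\gamma=1$ we have $\ip{\nabla f(z(s_1))}{v(s)}\le\ip{\nabla f(z(s))}{v(s)}$, and thus
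\[
q(s_1)\le q(s)+f(z(s_1))-f(z(s))\le2GR\,(s_1-s_0)\le\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

Let $S^*$ be the set $S$ at the end of round $T$. We use two lemmas, both valid for every outcome of the coin tosses. The first reduces the regret to the costs $\sigma_t$ of the rounds in $S^*$. The second bounds those costs.

We begin with an observation about \Settle. If $|E_j(x)|\ge2\sigma_j$, then $-h_{\sigma_j}(E_j(\cdot))$ and its affine replacement have the same gradient at $x$. Their values there are $-|E_j(x)|+\sigma_j$ and $-|E_j(x)|$. Hence revoking $j$ keeps $x$ $\delta$-stationary and lowers $F(x)$ by exactly $\sigma_j$. The initial point $x_1$ is also $\delta$-stationary, and $F$ is always concave.

\begin{lem}\label{lem:ledger}
$\displaystyle\mathcal R_T\le\frac{\mu D^2}2+\sum_{t\in S^*}\sigma_t+\frac12\sum_{t=1}^T(a_t+b_t)+9DG.$
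\end{lem}

\begin{proof}
Round $t$ contributes $A_t+E_t$ to the final $F$, together with one of $0$, $-h_{\sigma_t}(E_t)$ and $\pm E_t$. Each of these is at least $-|E_t|$. Since $A_t+E_t-|E_t|=\min\{A_t,B_t\}$ and both $A_t$ and $B_t$ are cuts, the final $F$ satisfies
\begin{equation}\label{eq:dominate}
\sum_{t=1}^T\Gamma_{f_t}(x_t,y)\le F(y)+\frac{\mu D^2}2\qquad(y\in\PP).
\end{equation}

Let $\Psi$ be the value of $F$ at the returned point, right after a call to \Settle. Initially $\Psi=F(x_1)=0$. At these moments $F\le\Psi+\delta$ on $\PP$, by concavity and stationarity. So if we add a function $\varphi$ to $F$ and \Settle{} returns $x$, then $\Psi$ grows by at most $\delta+\varphi(x)$, minus the $\sigma_j$ of the revoked rounds. The Huber term is nonpositive. Apart from revocations, round $t$ therefore increases $\Psi$ by at most $A_t(x_t')+E_t(x_t'')+3\delta$.

We have $A_t-B_t=-2E_t$, $u_t=Kd_t$ and $\theta K=4$. Thus~\eqref{eq:pair} gives
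\[
E_t(x_t)=\frac{b_t-a_t}2-2\ip{g_t}{d_t}-\varepsilon_tK\ip{w_t}{d_t},
\]
and so
\[
A_t(x_t')+E_t(x_t'')=a_t+\ip{g_t}{d_t}+E_t(x_t)+\ip{w_t}{d_t+d_t'}=\frac{a_t+b_t}2+\sigma_t+4\delta .
\]
If $t$ never enters $S$, then $\sigma_t<\delta$. If it enters and is revoked, then $\sigma_t$ is subtracted again. The final value of $\Psi$ is therefore at most $\frac12\sum_t(a_t+b_t)+\sum_{t\in S^*}\sigma_t+8T\delta$. The lemma follows from~\eqref{eq:dominate}, the bound $F\le\Psi+\delta$, and $(8T+1)\delta\le9DG$.
\end{proof}

\begin{lem}\label{lem:survivors}
$\displaystyle\sum_{t\in S^*}\sigma_t\le\frac{5\kappa G^2N}{2\mu}.$
\end{lem}

\begin{proof}
The slopes of $A_t$ and $B_t$ are nonnegative, so $\|w_t\|^2\le(G^2+9G^2)/4=5G^2/2$. Define
\[
H_t=\mu I+\sum_{j\in S^*,\,j<t}\frac{w_jw_j^\top}{2\sigma_j},\qquad \lambda_t=w_t^\top H_t^{-1}w_t .
\]
We first show that $\sigma_t\le\kappa\lambda_t$. Let $F$ be the state at the start of round $t$. The point $x_t$ is $\delta$-stationary for $F$, and $x_t'$ is $\delta$-stationary for $F+A_t$. Testing each point against the other and adding gives
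\[
\ip{\nabla F(x_t)-\nabla F(x_t')}{d_t}\le\ip{g_t}{d_t}+2\delta .
\]
By concavity, every term of $F$ contributes nonnegatively to the left-hand side. The regularizer contributes $\mu\|d_t\|^2$. A round $j\in S^*$ with $j<t$ was active during the calls that returned $x_t$, $x_t'$ and $x_t''$, and was not revoked. Hence $|E_j|<2\sigma_j$ at all three points, and its Huber term contributes exactly $\ip{w_j}{d_t}^2/(2\sigma_j)$. This proves the first inequality below. The same argument, applied to the addition of $E_t$, proves the second:
\[
\|d_t\|_{H_t}^2\le\ip{g_t}{d_t}+2\delta,\qquad \|d_t'\|_{H_t}^2\le\ip{w_t}{d_t'}+2\delta .
\]
We substitute these into the definition of $\sigma_t$ and use $|\ip{w_t}d|\le\sqrt{\lambda_t}\,\|d\|_{H_t}$. This gives
\[
\sigma_t\le\Bigl((K+1)|\ip{w_t}{d_t}|-\|d_t\|_{H_t}^2\Bigr)+\Bigl(2\ip{w_t}{d_t'}-\|d_t'\|_{H_t}^2\Bigr)
\le\frac{(K+1)^2}4\lambda_t+\lambda_t=\kappa\lambda_t .
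\]
Since $\lambda_t\le5G^2/(2\mu)$, the sum in the lemma is at most $5\kappa G^2T/(2\mu)$.

For the dimension bound we use the trace argument of \citet{gupta}. If $t\in S^*$, then $\kappa\lambda_t\ge\sigma_t>0$. The Sherman--Morrison formula and the Cauchy--Schwarz inequality give
\[
\tr H_t^{-1}-\tr H_{t+1}^{-1}=\frac{\|H_t^{-1}w_t\|^2}{2\sigma_t+\lambda_t}
\ge\frac{\lambda_t^2}{\|w_t\|^2(2\kappa+1)\lambda_t}\ge\frac{2\sigma_t}{5G^2\kappa(2\kappa+1)} .
\]
These differences sum to at most $\tr H_1^{-1}=n/\mu$. So the sum is also at most $5\kappa G^2(2\kappa+1)n/(2\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
By the two lemmas and the choice of $\mu$,
\[
\mathcal R_T\le DG\sqrt{5\kappa N}+9DG+\frac12\sum_{t=1}^T(a_t+b_t).
\]
By Lemma~\ref{lem:cut}, the last term is at most $T\delta=DG$ with bisection, and has nonpositive expectation with sampling. From $\theta\ge0.2449\gamma$ we get $\kappa\le77/\gamma^2$ and $2\kappa+1\le155/\gamma^2$. Hence $\sqrt{5\kappa N}\le245\gamma^{-2}\sqrt{\min\{n,T\}}$, and both regret bounds follow.

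It remains to implement \Settle. For a concave function with $\beta$-Lipschitz gradient, the Frank-Wolfe method produces a $\delta$-stationary iterate within $O(1+\beta D^2/\delta)$ linear optimizations \citep[Theorem~2]{jaggi}. Each linear optimization also tests the current iterate for stationarity. Active rounds have $\sigma_j\ge\delta$, so for $F$ we may take $\beta=\mu+5TG^2/(4\delta)$. Then $\beta D^2/\delta=O(T^3/\gamma)$. A gradient of $F$ costs $O(nT)$ operations and no queries to the rewards.
\end{proof}

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

Put $\zeta=e^{-L}=1/(3nT)$. We write $\EE_\xi$ for expectation over a fresh $\xi$, with the whole run of the algorithm held fixed. For a function $U$ on $\PP$, let $U^*(\xi)=\max_{y\in\PP}\{U(y)+\ip\xi y\}$. Our potential is $\Phi_t=\EE_\xi W_t^*(\xi)$. We will use the Gaussian tail bound
\begin{equation}\label{eq:tail}
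\EE_\xi(\|\xi\|_\infty-\Lambda)^+\le n\,\EE_\xi\bigl[|\xi_1|\mathbf 1\{|\xi_1|>\Lambda\}\bigr]\le n\tau e^{-\Lambda^2/(2\tau^2)}=\frac\tau{3T}.
\end{equation}
The first lemma below is the standard stability of the Gaussian mechanism. The second bounds the change of the potential in one round.

\begin{lem}\label{lem:gauss}
Let $\|v\|\le3G$, and let $\varphi\ge0$ be measurable with $\sup\varphi-\inf\varphi\le M$. Then
\[
e^{-\eta}\EE_\xi\varphi(\xi)-\zeta M\le\EE_\xi\varphi(\xi+v)\le e^\eta\EE_\xi\varphi(\xi)+\zeta M .
\]
\end{lem}

\begin{proof}
The claims for $\varphi-\inf\varphi$ imply those for $\varphi$, so assume $0\le\varphi\le M$. We may also assume $v\neq0$. Let $Q$ and $Q'$ be the laws of $\xi$ and $\xi+v$, in either order, and let $s=\|v\|/\tau\le\eta/(3\sqrt L)$. Under $Q$, the variable $\ln(dQ/dQ')$ is Gaussian with mean $s^2/2\le\eta/2$ and variance $s^2$. It exceeds $\eta$ with probability at most $e^{-\eta^2/(8s^2)}\le\zeta$. Hence $\EE_Q\varphi\le e^\eta\EE_{Q'}\varphi+\zeta M$. The two orders give the two claims.
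\end{proof}

Let $\bar x_t=\EE_\xi Y_t(\xi)$ and $\bar u_t=\EE_\xi[(Y_t(\xi)-x_t)\mathbf 1\{\ip{g_t}{Y_t(\xi)-x_t}>0\}]$. Define the sampling errors $r_t=\|x_t-\bar x_t\|$ and $r_t'=\|u_t-\bar u_t\|$. Each of $x_t$ and $u_t$ averages $T^2$ conditionally independent vectors of variance at most $D^2$. Therefore $\EE r_t\le D/T$ and $\EE r_t'\le D/T$.

\begin{lem}\label{lem:step}
$\displaystyle\Phi_{t+1}-\Phi_t\le\frac{3a_t+b_t}4+3Gr_t+2Gr_t'+6\zeta GD+\frac{\tau D_1}{3T}.$
\end{lem}

\begin{proof}
We drop the index $t$, and put $J=A-B$ and $g'=\nabla B$. Note that $\|\nabla J\|\le4G$. The recursion for the work function and H\"older's inequality give
\begin{equation}\label{eq:move}
W_{t+1}^*(\xi)\le(W+\ell)^*(\xi)+D_1(\|\xi\|_\infty-\Lambda)^+ .
\end{equation}
The maxima defining $(W+A)^*(\xi)$ and $(W+B)^*(\xi)$ are attained at $Y(\xi+g)$ and $Y(\xi+g')$, respectively. Hence
\[
(W+A)^*(\xi)\le W^*(\xi)+A(Y(\xi+g)),\qquad (W+B)^*(\xi)\le(W+A)^*(\xi)-J(Y(\xi+g')).
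\]
Since $(W+\ell)^*\le\min\{(W+A)^*,(W+B)^*\}$, it follows that
\begin{equation}\label{eq:split}
(W+\ell)^*(\xi)\le W^*(\xi)+A(Y(\xi+g))-J^+(Y(\xi+g')).
\end{equation}

We first bound the term in $A$. Let $Z(\xi)=\ip g{Y(\xi)-x}$ and $\psi=\EE_\xi Z^+=\ip g{\bar u}$. Then $|Z|\le GD$, $|\EE_\xi Z|\le Gr$ and $\EE_\xi Z^-=\psi-\EE_\xi Z$. Apply Lemma~\ref{lem:gauss} to $Z^+$ and to $Z^-$, and use $e^\eta-e^{-\eta}\le3\eta=\theta/4$. This gives
\begin{equation}\label{eq:cost}
\EE_\xi A(Y(\xi+g))=a+\EE_\xi Z(\xi+g)\le a+\frac{\theta\psi}4+Gr+2\zeta GD .
\end{equation}

We now bound the term in $J$. Let $\chi=\mathbf 1\{Z>0\}$ and $\omega=1+\varepsilon(\chi-\EE_\xi\chi)$. Then $0\le\omega\le2$ and $\EE_\xi\omega=1$. The point
\[
\EE_\xi[\omega Y]=\bar x+\varepsilon\bar u+\varepsilon(\EE_\xi\chi)(x-\bar x)
\]
lies within distance $2r+r'$ of $x+\varepsilon u$. As $J$ is affine, \eqref{eq:pair} yields
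\[
2\,\EE_\xi J^+(Y)\ge\EE_\xi[\omega J(Y)]=J(\EE_\xi[\omega Y])\ge\theta\ip gu+a-b-4G(2r+r').
\]
Moreover, $\theta\ip gu\ge\theta\psi-Gr'$. The function $J^+$ varies by at most $4GD$ on $\PP$, and $e^{-\eta}\ge1/2$. So Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:gain}
\EE_\xi J^+(Y(\xi+g'))\ge\frac{\theta\psi+a-b}4-2Gr-\frac54Gr'-4\zeta GD .
\end{equation}
Take expectations in~\eqref{eq:move} and~\eqref{eq:split}, and insert \eqref{eq:tail}, \eqref{eq:cost} and~\eqref{eq:gain}. The two terms $\theta\psi/4$ cancel, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Fix a run and a comparator sequence, and put $y_{t_1+1}=y_{t_1}$. Since $A_t$ and $B_t$ are cuts, the recursion for $W$ gives
\[
\Gamma_{f_t}(x_t,y_t)-\Lambda\|y_{t+1}-y_t\|_1\le W_{t+1}(y_{t+1})-W_t(y_t).
\]
The expression in braces in the theorem is therefore at most $W_{t_1+1}(y_{t_1})-W_{t_0}(y_{t_0})$. Because $\EE_\xi\xi=0$, we have $W_{t_1+1}(y_{t_1})\le\Phi_{t_1+1}$. Each $W_t$ is $\Lambda$-Lipschitz in $\ell_1$, being zero or a maximum of such functions. Together with~\eqref{eq:tail}, this gives
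\[
\Phi_{t_0}=\EE_\xi\max_{y\in\PP}\{W_{t_0}(y)+\ip\xi{y-y_{t_0}}\}\le W_{t_0}(y_{t_0})+(2\Lambda+\tau/3)D_1 .
\]
Thus the maximum over all comparator sequences is at most $\Phi_{t_1+1}-\Phi_{t_0}+(2\Lambda+\tau/3)D_1$.

Now sum Lemma~\ref{lem:step} over the interval and take expectations. We have $\EE a_t\le0$, $\EE b_t\le0$ and $6\zeta T\le2$. The expected maximum is therefore at most $(2\Lambda+2\tau/3)D_1+7GD$. This is at most $3\Lambda D_1$, because $\tau\le\Lambda/\sqrt2$, $G\le\Lambda/100$ and $D\le D_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use the standard device of rewarding a fresh random coordinate in each round. Let $\lambda=D/\sqrt{2k}$ and
\[
\PP=\Bigl\{x\in[0,\lambda]^n:\sum_ix_i\le\lambda k\Bigr\}.
\]
Any $x,y\in\PP$ satisfy $\|x-y\|^2\le\lambda\|x-y\|_1\le2\lambda^2k$. Equality holds for $\lambda$ times the indicators of two disjoint $k$-sets, which exist since $2k\le n$. So the diameter is $D$, and $D_1=2\lambda k$.

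Split the first $mk$ rounds into $m$ blocks of length $k$. Independently for each block, draw a uniformly random list of $k$ distinct coordinates, one coordinate $i_t$ for each round $t$ of the block. Set $f_t(x)=Gx_{i_t}$. Within a block, let $y_t$ be $\lambda$ times the indicator of its list, so that $f_t(y_t)=G\lambda$. In any remaining rounds, let $f_t=0$ and keep the comparator unchanged.

In each of the first $mk$ rounds, given the past and $x_t$, the coordinate $i_t$ is uniform on at least $n-k\ge2n/3$ coordinates. Hence
\[
\EE f_t(x_t)\le\frac{G\lambda k}{2n/3}\le\frac{\alpha G\lambda}2 .
\]
The expected regret is thus at least $\alpha G\lambda mk/2=\alpha mDG\sqrt{k/8}=\alpha mD_1G/4$. Some fixed choice of the lists attains at least this average.
\end{proof}

\end{document}
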